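# A Square-Root Law for Random Projections in Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random parity constraints have been proposed as a way to bring an intractable model within reach of a simple variational family. The resulting bounds on the partition function $Z$ are tight, but the known proofs use only the point masses of the family. We determine what the rest of the family contributes, for all probabilistic circuits composed with affine changes of variables over $\mathbb F_2$. For every bounded-degree model on $n$ variables and circuits of size $s$, the projected bound on $\log Z$ exceeds the better of two simpler bounds, unprojected variational inference and projected MAP inference, by at most $O(\sqrt{n\log s})$. This rate is attained. For pairwise models and the mean field method of Hsu, Achim and Ermon, the excess is $O(\log^2 n)$. Removing a variational error of order $n$ therefore takes about as many constraints as the model has bits of Rényi entropy. For the hard-core model on an expander, no universal hash family saves more than $O(\log s)$ constraints, while a simple non-universal one saves $\Omega(n)$.

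## 1 Introduction

There are two established ways to turn the computation of a partition function into an optimization problem. Variational inference searches a tractable family for the distribution closest to the target [2]. It accounts for exponentially many states at once, but its error can grow linearly with the number of variables. Hashing imposes random parity constraints and finds the heaviest surviving state [3, 4]. It is accurate for every model, but it uses roughly one constraint per bit of entropy, and the constraints make the search harder.

Hsu, Achim and Ermon [1] proposed to hash first and then solve a variational problem, and proved that some number of constraints gives a factor $O(n)$ approximation. Related hybrids are due to Zhu and Ermon [5] and Grover and Ermon [6]. The hope is that the two steps share the work: the constraints remove the part of the model that the family cannot represent, and the family accounts for the remaining entropy. The proof in [1] does not show this. It restricts the family to point masses and invokes [4]. To our knowledge, it has remained open whether the variational step reduces the number of constraints needed.

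We answer this question model by model, and for a class that includes mean field, structured mean field, mixtures and sum-product networks [7]. Up to a square-root term, the combined method is no better than the better of its two ingredients (Theorem 1). That term is necessary, as is the trade-off behind it (Theorem 2). For the algorithm of [1] it shrinks to $O(\log^2n)$ (Theorem 3). A different universal hash family cannot remove the obstruction (Theorem 4), but leaving some variables out of the hash can (Proposition 1).

The main idea is that a tractable distribution with substantial entropy can be given a translation symmetry at small cost. Small factors cannot distinguish this symmetry from a much larger one, and averaging over the larger one recovers almost all the entropy that the constraints removed. This avoids any union bound over the variational family, whose members may have many more parameters than the hash has random bits.

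The closest impossibility results are size lower bounds for exact and approximate knowledge compilation [10, 11, 12]. They concern particular hard targets and involve no projection. Our proof of Theorem 4 builds on the expander argument of Bova et al. [10]. We also use the linearity of a circuit in each gate [13] and a rank estimate of the kind familiar from list decoding of erasures [14].

## 2 Preliminaries

Let $p(x)=w(x)/Z$ on $\{0,1\}^n=\mathbb F_2^n$, where
$$w(x)=\prod_{\alpha\in\mathcal F}\psi_\alpha(x_\alpha).$$
Each scope $\alpha\in\mathcal F$ contains at most $k$ variables. The potentials are arbitrary nonnegative functions, so hard constraints are allowed. The model is *pairwise* if $k\le2$. It has *bounded degree* if $k$ and the number of scopes containing any one variable are bounded by constants. Logarithms are to base 2, and a *flat* is an affine subspace.

### 2.1 Variational Inference and Tractable Families

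A distribution $q$ gives the lower bound
$$L(q)=H(q)+\mathbb E_q\log w=\log Z-D_{KL}(q\|p).$$
For a family $\mathcal Q$, write $L(\mathcal Q)=\sup_{q\in\mathcal Q}L(q)$, with $\sup\emptyset=-\infty$. If $q=\sum_{a=1}^N\pi_aq_a$ is a mixture, then $L(q)\le H(\pi)+\sum_a\pi_aL(q_a)$, and so
$$L(q)\le\log\sum_a2^{L(q_a)}\le\max_aL(q_a)+\log N.\tag{1}$$

A *probabilistic circuit* is a directed acyclic graph whose leaves are point masses on single bits. A product gate multiplies two measures on disjoint sets of bits. A sum gate adds two measures on the same set of bits. Wires carry nonnegative weights, and the output is normalized.

Let $\mathcal Q_s$ consist of the laws of $\Phi(Y)$, where $Y$ is drawn from a circuit with at most $s$ sum gates and $\Phi$ is an affine map into $\mathbb F_2^n$ that is injective on the affine hull of the support of $Y$. The mean field family $\mathcal Q_{MF}$ of product distributions lies in $\mathcal Q_n$. Distributions of treewidth $r$ lie in $\mathcal Q_{O(n2^r)}$, and distributions on $s+1$ states lie in $\mathcal Q_s$.

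We also need distributions that spend $j$ bits on uniform noise. Let $\mathcal Q_s^j$ consist of the laws of $X+\mathrm{Unif}(U)$, where $X$ has law in $\mathcal Q_s$ and $U$ is a $j$-dimensional subspace that meets the span of the differences of support points of $X$ only in $0$. Summands are always independent. Appending $j$ fair bits to the circuit shows that $\mathcal Q_s^j\subseteq\mathcal Q_{s+j}$.

### 2.2 Random Projections

For $m\le n$, let $A\in\mathbb F_2^{m\times n}$ have independent Bernoulli$(f)$ entries, where $0<f\le\frac12$. Let $b$ be uniform, and put $V=\{x:Ax=b\}$. Unless stated otherwise, $f=\frac12$. The *projected variational bound* and the *projected MAP bound* are
$$B_m(\mathcal Q)=m+\sup\{L(q):q\in\mathcal Q,\ q(V)=1\},\qquad M_m=m+\max_{x\in V}\log w(x).$$
The circuit and the map $\Phi$ may depend on $A$ and $b$.

Whatever $A$ is, each state lies in $V$ with probability $2^{-m}$. By Markov's inequality, $B_m(\mathcal Q)\le\log Z+\log(1/\delta)$ with probability at least $1-\delta$. For $f=\frac12$ the states survive pairwise independently, and Chebyshev's inequality gives
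$$\mathbb P[S\cap V=\emptyset]\le2^m/|S|\quad\text{for every nonempty set }S.\tag{2}$$

## 3 What Random Projections Add to I-Projections

### 3.1 A Sharp Bound on the Gain

Put $N(s,t)=\sum_{j\le t}\binom sj$ and $E(s,t)=t+\log N(s,t)$, so that $E(s,t)\le t\log(2s+2)$.

**Theorem 1.** *Fix $\mathcal F$, $m$ and $\delta\in(0,1)$, and let*
$$D=n+\log(n/\delta)+\min\{k^2|\mathcal F|,\ n(k+\log|\mathcal F|)\}.$$

*(a) Let $0<f\le\frac12$. With probability at least $1-\delta$ over $A$, the following holds simultaneously for all potentials, all $b$, all $s\ge0$ and all integers $t\ge1$. With $g=\min\{m,\lfloor D/(ft)\rfloor\}$,*
$$B_m(\mathcal Q_s)\le\max\{M_m,\ L(\mathcal Q_s^{m-g})+g\}+E(s,t).\tag{3}$$

*(b) Let $f=\frac12$ and $\tau=k+\lceil\log(|\mathcal F|/\delta)\rceil$. For fixed potentials and $s$, with probability at least $1-\delta$,*
$$B_m(\mathcal Q_{s+\tau})\ge\max\{M_m,\ L(\mathcal Q_s^{m+\tau})\}.$$

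*Proof.* In Appendix A.2. ∎

Together the two parts identify what the projected optimizer can do. It can return essentially one state, or it can solve the original variational problem under the restriction that about $m$ bits be uniform noise.

**Corollary 1 (square-root law).** *For $2\le s\le2^n$, with probability at least $1-\delta$,*
$$B_m(\mathcal Q_s)\le\max\{M_m,\ L(\mathcal Q_{s+n})\}+O(\sqrt{D\log s}).\tag{4}$$

*Proof.* Take $t=\lceil\sqrt{D/\log s}\rceil$ in (3). ∎

Even for $\delta=2^{-n}$, the error is $O(\sqrt{n\log s})$ for bounded-degree models and $O(\sqrt{n\log n\log s})$ for all pairwise models. With this $\delta$, the bound holds with high probability for all $m$ and polynomially many repetitions at once.

Short constraints, as used in [8, 9], do not change the conclusion. For bounded degree, $s=O(n)$ and average constraint length $\lambda=fn\ge2$, the choice $t=\lceil n/\sqrt{\lambda\log\lambda}\rceil$ gives error $O(n\sqrt{(\log\lambda)/\lambda})$. This is $o(n)$ whenever $\lambda\to\infty$.

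For dense constraints and bounded degree, (3) is a trade-off. For $t\le\sqrt{n/\log s}$, either the gain over MAP is $O(t\log s)$ or the gain over unprojected inference is $O(n/t)$. Both orders are attained together.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all integers $s\ge n$ and $2\le t\le c\sqrt{n/\log s}$, some bounded-degree model on $n$ variables and some $m$ satisfy*
$$B_m(\mathcal Q_s)\ge\max\{M_m+ct\log s,\ L(\mathcal Q_{s+n})+cn/t\}$$
*with probability at least $1-2/\sqrt s$.*

*Proof.* In Appendix A.3. ∎

The largest allowed $t$ shows that (4) is optimal up to a constant factor for bounded-degree models, throughout the range $n\le s\le2^{c^2n/4}$.

### 3.2 Mean Field with Random Projections

The algorithm MFRP of [1] row-reduces $A$. It places a product distribution on the free variables and lets the constraints determine the pivot variables, which we take to be the leftmost ones. Let $B_m^{\mathrm{MFRP}}$ be $m$ plus the global maximum of $L$ over these distributions.

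**Theorem 3.** *(a) With probability at least $1-2/n$ over $A$, every pairwise model and every $b$ satisfy*
$$B_m^{\mathrm{MFRP}}\le\max\{M_m,\ L(\mathcal Q_{MF})\}+O(\log^2n).$$

*(b) Let $w>0$ have factors of any size, and suppose that flipping one variable changes $\log w$ by at most $\Lambda$. Draw the projection in reduced form, $V=\{(Cy+b,y):y\in\mathbb F_2^{n-m}\}$ with $C$ and $b$ uniform. For each integer $t\ge1$, with probability at least $1-2^{-n}$,*
$$B_m^{\mathrm{MFRP}}\le\max\{M_m,\ L(\mathcal Q_{MF})+\Lambda\sqrt{mn/t}\}+E(n,t).$$

*Proof.* In Appendix A.4. ∎

Part (a) makes no assumption on the graph or the couplings. Part (b) applies to densely connected targets such as the posteriors in [6]. Its error can be made $o(n)$ whenever $\Lambda=o(\sqrt n)$.

### 3.3 The Number of Constraints

Let $H_\beta(p)=(1-\beta)^{-1}\log\sum_xp(x)^\beta$ be the Rényi entropy.

**Corollary 2.** *Consider bounded-degree models with $\log s=o(n)$ and $\log Z-L(\mathcal Q_{s+n})=\Omega(n)$. If $B_m(\mathcal Q_s)\ge\log Z-o(n)$ with probability at least $\frac12$, then $m\ge H_\beta(p)-o(n)$ for every fixed $\beta>1$.*

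*Proof.* By Corollary 1, $M_m\ge\log Z-o(n)$ with probability at least $\frac12-o(1)$. By Markov's inequality, $\max_{x\in V}p(x)^\beta\le4\cdot2^{-m}\sum_xp(x)^\beta$ with probability at least $\frac34$. This says that $M_m\le\log Z-(1-1/\beta)(H_\beta(p)-m)+2/\beta$. The two events intersect. ∎

Conversely, MAP inference alone is accurate for some $m\le H(p)$, by Proposition 1 below.

One might hope to do better with another hash family, such as Toeplitz matrices or nonlinear functions. For a natural pairwise model, universality itself rules this out.

**Theorem 4.** *Let $G$ be a graph on $n$ vertices with maximum degree $\Delta$, in which every set $X$ of at most $n/2$ vertices has at least $\eta|X|$ outgoing edges, where $\eta>0$. Let $w$ be the indicator of the independent sets of $G$. There are $c,C>0$, depending only on $\Delta$ and $\eta$, such that the following holds for $n\ge C$.*

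*Let $V$ be any random set with $\mathbb P[x,y\in V]\le2^{-2m}$ for all $x\ne y$, and define $B_m$ using $V$. With probability at least $1-2^{-cn}$, for all $s\ge2$,*
$$B_m(\mathcal Q_s)\le\max\{m,\ \log Z-cn\}+C\log s.$$

*Proof.* In Appendix A.5. ∎

Here $H(p)=\log Z$. For $\log s=o(n)$, a constant-factor approximation therefore requires $m\ge H(p)-O(\log s)$. Simply listing $s$ surviving states, as in approximate model counting [15], already saves $\log s-O(1)$ constraints.

A larger saving is possible if universality is given up. The next statement combines the level-set argument of [4] with conditioning on a cutset [16].

**Proposition 1.** *Let $I$ be a possibly empty set of variables, no two of which share a scope. Let $A$ be zero in the columns of $I$ and uniform elsewhere, and let $X\sim p$. For some*
$$m\le H(p)-\sum_{i\in I}H(X_i\mid X_{-i}),$$
*we have $B_m(\mathcal Q_{MF})\ge\log Z-2\log(n+2)-4$ with probability at least $\frac34$. If $I=\emptyset$, the same holds for $M_m$.*

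*Proof.* In Appendix A.6. ∎

In the model of Theorem 4 we can take $|I|\ge n/(\Delta+1)$, and each term of the sum is at least $2^{-\Delta}$. Ordinary mean field then saves $\Omega(n)$ constraints.

## 4 Algorithm: Removing the Projection

The proof of Theorem 1 is constructive. Call a circuit *selective* if the inputs of each sum gate have disjoint supports. Its entropy and the expectation of any parity can then be computed in linear time [7]. Factor marginals are determined by parities, so $L$ is computable in polynomial time for bounded $k$.

The procedure uses two operations from Appendix A.1. The *split* (6) writes $q$ as a mixture of $q_0$, in which a sum gate has been removed, and $q_1$, in which an independent fair bit has been factored out. The *local hull* $K(W)$ is a subspace computed by linear algebra.

> **Algorithm 1.** Input: a selective $q\in\mathcal Q_s$ supported on $V$, and $t\ge1$.
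>
> 1. Set $r\leftarrow s$ and $u\leftarrow t$.
> 2. While $u>0$ and a sum gate remains outside the factored bits, split $q$. Choose the nonzero branch $i\in\{0,1\}$ that maximizes $L(q_i)-\log N(r-1,u-i)$. Set $(q,r,u)\leftarrow(q_i,r-1,u-i)$.
> 3. If $u>0$, fix the factored bits one at a time, without decreasing $\mathbb E_q\log w$. Return the resulting state $x$.
> 4. Otherwise let $W$ be spanned by the $t$ factored directions, and let $U$ be a complement of $K(W)\cap\ker A$ in $K(W)$. Return the law $q'$ of $X+\mathrm{Unif}(U)$, where $X\sim q$.

**Proposition 2.** *For bounded $k$, Algorithm 1 uses polynomially many arithmetic operations and logarithms. On the event established in the proof of Theorem 1(a), it returns either $x\in V$ with $\log w(x)\ge L(q)-E(s,t)$, or a selective $q'\in\mathcal Q_{s+m}$ with $L(q')\ge m+L(q)-g-E(s,t)$.*

*Proof.* Both branches of a split are selective: the first only shrinks supports, and the second restricts them and removes a common factor. By (1) and the identity $N(r,u)=N(r-1,u)+N(r-1,u-1)$, the quantity $L(q)-\log N(r,u)$ never decreases. So step 2 loses at most $\log N(s,t)$. Step 3 loses less than $t$. Step 4 gains $\dim U\ge m-g$, as shown in Appendix A.2. ∎

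In the second case a bound that held with high probability has become a deterministic certificate for the original model.

## 5 Examples

### 5.1 Ising Models

For small $m$ there is an explicit bound that needs no randomness.

**Proposition 3.** *For a pairwise model of maximum degree $\Delta$ and any $A,b$, we have $B_m^{\mathrm{MFRP}}\le L(\mathcal Q_{MF})+(\Delta+1)m$.*

*Proof.* Draw $X$ from an MFRP distribution $q$. Let $q_X$ fix the pivots and their free neighbors at the values of $X$, and let it draw the other free variables afresh from their marginals. This is a product distribution with entropy at least $H(q)-\Delta m$. Averaged over $X$, it has the same vertex and edge marginals as $q$. Hence $L(q_X)\ge L(q)-\Delta m$ for some $X$. ∎

The grid experiments of [1] have $\Delta=4$ and $m\le20$. There the projection can improve on the mean field optimum by at most 100 bits, which is less than 31 decimal orders of magnitude. Any gain beyond this, such as the hundreds of orders reported, measures how far the baseline was from that optimum.

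### 5.2 Restricted Boltzmann Machines

These models are pairwise, so Theorem 3(a) applies when all units are hashed. Proposition 1, with $I$ the visible layer, suggests hashing only the hidden units. The globally optimized bound is then within $O(\log n)$ of $\log Z$, with no more constraints than the entropy of the hidden layer.

## 6 Conclusions

Random parity constraints and I-projections onto tractable circuits do not divide the work of counting between them. On bounded-degree models, the largest gain of the combination over both ingredients is $\Theta(\sqrt{n\log s})$. A projection chosen to spare the part of the model that the family represents well can save linearly many constraints.

Our results concern globally optimal values, so projections may still help a local optimizer. They do not cover the Bethe approximation, or neural samplers that lack small circuits. Whether a similar law holds for all polynomial-size samplers remains open.

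## References

[1] L.-K. Hsu, T. Achim and S. Ermon. Tight variational bounds via random projections and I-projections. *AISTATS*, 2016. arXiv:1510.01308.

[2] M. Wainwright and M. Jordan. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.*, 2008.

[3] L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Comput.*, 1985.

[4] S. Ermon, C. Gomes, A. Sabharwal and B. Selman. Taming the curse of dimensionality: discrete integration by hashing and optimization. *ICML*, 2013.

[5] M. Zhu and S. Ermon. A hybrid approach for probabilistic inference using random projections. *ICML*, 2015.

[6] A. Grover and S. Ermon. Variational Bayes on Monte Carlo steroids. *NIPS*, 2016.

[7] A. Shih and S. Ermon. Probabilistic circuits for variational inference in discrete graphical models. *NeurIPS*, 2020.

[8] S. Ermon, C. Gomes, A. Sabharwal and B. Selman. Low-density parity constraints for hashing-based discrete integration. *ICML*, 2014.

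[9] D. Achlioptas and P. Jiang. Stochastic integration via error-correcting codes. *UAI*, 2015.

[10] S. Bova, F. Capelli, S. Mengel and F. Slivovsky. A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995.

[11] A. de Colnet and S. Mengel. Lower bounds for approximate knowledge compilation. *IJCAI*, 2020.

[12] J. Leland and Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281.

[13] A. Darwiche. A differential approach to inference in Bayesian networks. *J. ACM*, 2003.

[14] V. Guruswami. List decoding from erasures: bounds and code constructions. *IEEE Trans. Inf. Theory*, 2003.

[15] S. Chakraborty, K. Meel and M. Vardi. A scalable approximate model counter. *CP*, 2013.

[16] B. Bidyuk and R. Dechter. Cutset sampling for Bayesian networks. *JAIR*, 2007.

[17] R. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

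[18] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.

## A Appendix: Proofs

### A.1 Three lemmas

Let $v$ be a gate on a nonempty set $J$ of bits. If the output of $v$ is replaced by a measure $\gamma$ on $\mathbb F_2^J$, the unnormalized output of the circuit becomes
$$\nu_0+\nu_1\otimes\gamma,\tag{5}$$
where the nonnegative measures $\nu_0,\nu_1$ do not depend on $\gamma$. This follows by induction towards the root, because at most one input of a product gate can depend on $v$.

A circuit for $\nu_1$ is obtained by replacing $v$ by the scalar $1$ and, at each sum gate above $v$, discarding any input that does not depend on $v$. It uses each sum gate other than $v$ at most once.

**Lemma 1.** *For $t\ge0$, every $q\in\mathcal Q_s$ is a mixture of at most $N(s,t)$ members of $\mathcal Q_s$. Each is either invariant under translation by a $t$-dimensional subspace, or uniform on a flat of dimension less than $t$.*

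*Proof.* The map $\Phi$ is injective on the affine hull of the support of every component, so it preserves both properties. We may therefore work with the circuit itself. We use induction on $s$. The claim is trivial if $t=0$ or there is no sum gate.

Choose a sum gate with no sum gate below it. It computes $\lambda\delta_a+\mu\delta_{a'}$ with $\lambda\ge\mu\ge0$. If $a=a'$, we remove the gate and apply induction. Otherwise (5) gives
$$q\ \propto\ \big[\nu_0+(\lambda-\mu)\,\nu_1\otimes\delta_a\big]+\mu\,\nu_1\otimes(\delta_a+\delta_{a'}).\tag{6}$$
Discard any term that is zero. The bracket and $\nu_1$ both have circuits with at most $s-1$ sum gates. Apply induction to the bracket with parameter $t$, and to $\nu_1$ with parameter $t-1$. Multiplying a component of $\nu_1$ by $\delta_a+\delta_{a'}$ adds one sum gate and one dimension. The number of components is at most $N(s-1,t)+N(s-1,t-1)=N(s,t)$. ∎

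For a subspace $W$, let $W_\alpha$ be its projection to the coordinates in $\alpha$. The *local hull* of $W$ is the subspace
$$K(W)=\{u\in\mathbb F_2^n:\ u_\alpha\in W_\alpha\text{ for all }\alpha\in\mathcal F\}\supseteq W.$$

**Lemma 2.** *If the law of $X$ is $W$-invariant and $u\in K(W)$, then $X+u$ and $X$ have the same marginal on every scope. As $W$ varies, there are at most $2^d$ local hulls, where $d=\min\{k^2|\mathcal F|,\ n(k+\log|\mathcal F|)\}$.*

*Proof.* On each scope, $u$ agrees with some element of $W$. This proves the first claim.

A hull is determined by the spaces $W_\alpha$, each of which has at most $2^{k^2}$ possibilities. It is also determined by its annihilator, which is spanned by $n$ vectors, each supported in a single scope. There are at most $|\mathcal F|2^k$ such vectors, including zero. ∎

**Lemma 3.** *For a fixed subspace $K$ and integers $t,j\ge1$,*
$$\mathbb P\big[\dim(K\cap\ker A)\ge t\ \text{ and }\ \dim AK\le m-j\big]\le\binom mj(1-f)^{tj}.$$

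*Proof.* Reveal the rows in order, and let $K_i$ be the subspace of $K$ annihilated by the first $i$ rows. Call row $i$ *wasted* if $\dim K_{i-1}\ge t$ and the row vanishes on $K_{i-1}$. The event in question forces at least $j$ wasted rows.

If $\dim K_{i-1}\ge t$, then $K_{i-1}$ contains $t$ vectors that form an identity matrix on some $t$ coordinates. Given the other entries of row $i$, vanishing on these vectors prescribes its entries in those $t$ coordinates. So the row is wasted with conditional probability at most $(1-f)^t$. Take a union bound over sets of $j$ rows. ∎

### A.2 Proof of Theorem 1

(a) Apply Lemma 3 to every local hull and every $t\le n$, with $j=\lfloor D/(ft)\rfloor+1$. Since $1-f\le2^{-f}$, the total failure probability is at most $n2^d2^{n-D}=\delta$. Outside the failure event, all hulls $K$ and all $t\ge1$ satisfy
$$\dim(K\cap\ker A)\ge t\ \Longrightarrow\ \dim AK\ge m-g.\tag{7}$$
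This event does not involve the potentials, $b$ or $s$.

Let $q\in\mathcal Q_s$ be supported on $V$. By Lemma 1 and (1), some component $\tilde q$, also supported on $V$, satisfies $L(q)\le L(\tilde q)+\log N(s,t)$. If $\tilde q$ is uniform on a flat of dimension less than $t$, then $m+L(\tilde q)\le M_m+t$.

Otherwise $\tilde q$ is invariant under a $t$-dimensional subspace $W$. Its support lies in $V$, so $W\subseteq K(W)\cap\ker A$. By (7), there is a subspace $U\subseteq K(W)$ of dimension $m-g$ with $U\cap\ker A=\{0\}$.

Let $q'$ be the law of $X+\mathrm{Unif}(U)$, where $X\sim\tilde q$. Differences of support points of $X$ lie in $\ker A$. Hence $q'\in\mathcal Q_s^{m-g}$ and $H(q')=H(\tilde q)+m-g$. By Lemma 2, $\mathbb E_{q'}\log w=\mathbb E_{\tilde q}\log w$. Therefore
$$m+L(\tilde q)=L(q')+g\le L(\mathcal Q_s^{m-g})+g.$$
In both cases (3) follows.

(b) Point masses give $B_m(\mathcal Q_{s+\tau})\ge M_m$. Now fix $X'=X+\mathrm{Unif}(U)$ with law $q\in\mathcal Q_s^{m+\tau}$. Each space $U^\alpha=\{u\in U:u_\alpha=0\}$ has dimension at least $m+\tau-k$. A union bound over nonzero combinations of rows shows that $AU^\alpha\ne\mathbb F_2^m$ with probability at most $2^{k-\tau}$. So with probability at least $1-\delta$, we have $AU^\alpha=\mathbb F_2^m$ for all $\alpha$. Assume this.

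Adding $\mathrm{Unif}(U^\alpha)$ changes neither the law of $X'$ nor the value of $X'_\alpha$. Thus $AX'$ is uniform and independent of $X'_\alpha$, and conditioning on $V$ preserves every factor marginal.

Let $\sigma:\mathbb F_2^m\to U$ be a linear right inverse of $A$. The conditional law is that of
$$X+\sigma(b+AX)+\mathrm{Unif}(U\cap\ker A).$$
This expression determines $X$ within its affine hull, by reduction modulo $U$, and then determines the last summand. So the conditional law lies in $\mathcal Q_{s+\tau}$ and has entropy $H(X)+\tau=H(q)-m$. Hence $B_m(\mathcal Q_{s+\tau})\ge L(q)$.

Apply this along a sequence of $q$ approaching the supremum. With probability at least $1-\delta$, infinitely many of the corresponding events occur. ∎

### A.3 Proof of Theorem 2

We use two standard facts. For some $\rho>0$ and all large $a$, there is a linear code $\mathcal C\subseteq\mathbb F_2^a$ with dimension and minimum distance at least $\rho a$, whose parity-check matrix has bounded row and column weights [17]. There is also a bounded-degree graph on $a$ vertices in which any two disjoint sets of size at least $\rho a/2$ are joined by an edge [18].

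In analogy with the classical construction of Sidon sets as graphs of quadratic maps, put
$$\Gamma=\{(x,(x_ux_v)_{uv\text{ an edge}}):x\in\mathcal C\}.$$
We claim that $\Gamma$ contains no 2-dimensional flat. Such a flat would lie above four distinct codewords $x,\ x+y,\ x+z,\ x+y+z$. Its four points sum to zero, so $y_uz_v+y_vz_u=0$ on every edge.

Group the coordinates $u$ with $(y_u,z_u)\ne(0,0)$ into three classes according to this pair. Any two classes together form the support of a nonzero codeword, so two of the classes have size at least $\rho a/2$. An edge between them has $y_uz_v+y_vz_u=1$, a contradiction.

Padding with variables fixed to zero, we obtain such a set $\Gamma\subseteq\mathbb F_2^{\lfloor n/t\rfloor}$. It is defined by bounded-degree constraints and has size $2^r$, where $r\ge c_0n/t$ for an absolute constant $c_0>0$. The hypothesis on $t$ ensures that $n/t$ is large enough when $c$ is small. Let $w$ be the indicator of $\Gamma^t$, with any leftover variables fixed to zero.

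A flat in $\Gamma^t$ projects to a flat of dimension at most 1 in each block, so it has dimension at most $t$. Lemma 1, with parameter $t+1$, gives
$$L(\mathcal Q_{s+n})\le E(2s,t+1)\le3t\log s.$$

Let $\ell=\lfloor\frac12\log s\rfloor$ and $m=r-\ell$. Since $t\log s\le c^2n/t$, we have $m-3t\log s\ge cn/t$ for small $c$.

Let $A_i$ consist of the columns of $A$ in block $i$. For each $i<t$, the pigeonhole principle gives $2^\ell$ points of $\Gamma$ with a common image $b_i$ under $A_i$. The vector $b+\sum_{i<t}b_i$ is uniform and independent of $A_t$. By (2), it is the image under $A_t$ of a point of $\Gamma$, except with probability $2^{-\ell}\le2/\sqrt s$.

Fix the last block at that point, and draw the other blocks independently and uniformly from their lists. This distribution is supported on $V\cap\Gamma^t$ and uses at most $t2^\ell\le s$ sum gates. Thus $B_m(\mathcal Q_s)\ge m+(t-1)\ell$. Since $M_m\le m$, both inequalities follow. ∎

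### A.4 Proof of Theorem 3

Let $P$ be the set of pivots. For each free variable $j$, let $v_j\in\ker A$ agree with the unit vector $e_j$ on the free variables. An MFRP distribution is the law of $x_0+\sum_j\xi_jv_j$, where $x_0\in V$ and the $\xi_j$ are independent Bernoulli$(\mu_j)$ variables. By changing $x_0$ we may assume that $\mu_j\le\frac12$.

Each $\xi_j$ can be generated as a fair bit with probability $2\mu_j$, and as zero otherwise. To *inspect* $j$ is to reveal which alternative occurred. We call the first alternative a *success*.

(a) Let $\ell=\lceil\log n\rceil$. If $m>n-\ell$, then $\dim\ker A\le\ell$ with probability at least $1-1/n$, in which case $B_m^{\mathrm{MFRP}}\le M_m+\ell$. Otherwise, with probability at least $1-1/n$, the first $m+\ell$ columns have rank $m$. Assume this, so that $|P|=m$ and $P\subseteq P_0=\{1,\dots,m+\ell\}$.

*Signatures.* For a set $J$ of free variables, let $W_J=\mathrm{span}\{v_j:j\in J\}$. The *signature* of $i\in P\cup J$ is $(v_j(i))_{j\in J}$. Let $z$ count the coordinates with zero signature. Group the others into classes of equal signature, and let $r=\sum(|\text{class}|-1)$. The indicators of the classes span a space $K_J\supseteq W_J$ of dimension $m+|J|-z-r$.

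The space $K_J$ grows with $J$. It satisfies every equation of the form $u_i=0$ or $u_i=u_{i'}$ that $W_J$ satisfies. Hence $K_J\subseteq K(W_J)$ for every pairwise model.

Suppose that $|J|=9\ell$ and $z+r\ge3\ell$. Then $W_J$ lies in a subspace $K'\subseteq\mathbb F_2^{P_0\cup J}$ cut out by $3\ell$ independent equations of these two forms. We have $\dim K'\le m+7\ell$ and $\dim(K'\cap\ker A)\ge9\ell$, so $\dim AK'\le m-2\ell$. There are at most $n^{15\ell}$ candidates for $K'$. By Lemma 3, the probability that any candidate has these properties is at most
$$n^{15\ell}\,n^{2\ell}\,2^{-18\ell^2}\le1/n.$$
Assume from now on that $z+r<3\ell$ whenever $|J|=9\ell$.

*The decomposition.* Go through the free variables in order, and let $J$ be the set of successes so far. Inspect $j$ if $|J|<9\ell$ or $v_j+e_j\notin K_J$. Otherwise skip it.

At a success, some number $a$ of pivots with zero signature join $j$ in a new class, and some number $a'$ of old classes split. Thus $z$ changes by $-a$ and $r$ changes by $a-a'$. In particular $z+r$ never increases. After the first $9\ell$ successes, the condition $v_j+e_j\notin K_J$ forces $a+a'\ge1$, so $2z+r$ strictly decreases. There are therefore at most $15\ell$ successes in all.

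The final set $J$ determines the whole run, so the original distribution is a mixture of at most $(n+1)^{15\ell}$ components. By (1), passing to the best component $\tilde q$ costs $O(\log^2n)$. If it has $|J|<9\ell$, then every variable was inspected, and $m+L(\tilde q)\le M_m+9\ell$.

Otherwise $\tilde q$ is the law of $x_0+\mathrm{Unif}(W_J)+\sum_{j\text{ skipped}}\xi_jv_j$. Adding $\mathrm{Unif}(K_J)$ preserves $\mathbb E\log w$, by Lemma 2, and produces the law of
$$x_0+\mathrm{Unif}(K_J)+\sum_{j\text{ skipped}}\xi_je_j.$$
Its entropy is $H(\tilde q)+m-z-r$. Fixing the values on the at most $r$ classes with more than one element writes it as a mixture of at most $2^r$ product distributions. Hence $m+L(\tilde q)\le L(\mathcal Q_{MF})+6\ell$.

(b) Put $F(y)=\log w(Cy+b,y)-\mathbb E_x\log w(x,y)$, where $x$ is uniform on $\mathbb F_2^m$. The bounded differences inequality gives $\mathbb Ee^{\theta F(y)}\le e^{\theta^2\Lambda^2m/8}$. At affinely independent points, the values of $F$ are independent.

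The average $\bar F$ of $F$ over a $t$-dimensional subcube is a convex combination of its averages over affine bases of that subcube. By Jensen's inequality, $\mathbb Ee^{\theta\bar F}\le e^{\theta^2\Lambda^2m/(8t)}$, and so
$$\mathbb P\big[\bar F>\Lambda\sqrt{mn/t}\big]\le e^{-2n}.$$
There are at most $3^n$ subcubes. With probability at least $1-2^{-n}$, none of dimension $t$ exceeds this threshold.

Inspect the free variables until $t$ successes occur or none remain. There are at most $N(n,t)$ outcomes. A component $\tilde q$ with fewer than $t$ successes has $m+L(\tilde q)\le M_m+t$. In any other component, $y$ has a product law that is a mixture of uniform laws on $t$-dimensional subcubes. Replacing the pivots by independent fair bits gives a member of $\mathcal Q_{MF}$. It adds $m$ to the entropy and lowers $\mathbb E\log w$ by at most $\Lambda\sqrt{mn/t}$. Now apply (1). ∎

### A.5 Proof of Theorem 4

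Let $S$ be the set of independent sets, so that $|S|=Z$. Call an edge $e$ *deficient* for $T\subseteq S$ if one of the patterns $00,01,10$ never appears on $e$ in $T$.

**Lemma 4.** *For each $\varepsilon>0$ there are $c_\varepsilon>0$ and $C_\varepsilon\ge2$ with the following property for large $n$. There is a set $\mathcal P_\varepsilon$ of at most $2^{-2c_\varepsilon n}Z^2$ ordered pairs of distinct points of $S$, such that every $T\subseteq S$ with $|T|\ge C_\varepsilon$ and at least $\varepsilon n$ deficient edges contains at least $|T|^2/C_\varepsilon$ of these pairs.*

*Proof.* Let $N_e$ consist of the endpoints of $e$ and their neighbors. For $x,y\in S$ and $a\in\{00,01,10\}$, define
$$\varphi_{e,a}(x)=\mathbb P_{X\sim p}[X_e=a\mid X=x\text{ outside }N_e]-\mathbf 1[x_e=a],\qquad R(x,y)=\sum_{e,a}\varphi_{e,a}(x)\varphi_{e,a}(y).$$
The conditional probability is at least $2^{-2\Delta}$, because the pattern $a$ with the rest of $N_e$ empty is always allowed. Put $\gamma=\varepsilon2^{-4\Delta-1}$, and let $\mathcal P_\varepsilon$ consist of the distinct pairs with $R\ge\gamma n$.

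Color the edges with $O_\Delta(1)$ colors so that the sets $N_e$ of any one color are disjoint and nonadjacent. Fix $y$ and a color, draw $x\sim p$, and condition on $x$ outside these sets. The terms $\sum_a\varphi_{e,a}(x)\varphi_{e,a}(y)$ of that color are then independent, have mean zero, and are at most 3 in absolute value. Hoeffding's inequality and a union bound over colors give $\mathbb P[R(x,y)\ge\gamma n]\le2^{-\Omega(n)}$. This bounds $|\mathcal P_\varepsilon|$.

For $T$ as in the statement,
$$\mathbb E_{x,y\in T}R(x,y)=\sum_{e,a}\big(\mathbb E_{x\in T}\varphi_{e,a}(x)\big)^2\ge2\gamma n.$$
Since $R\le2\Delta n$, at least a fraction $\gamma/(2\Delta)$ of the pairs in $T^2$ have $R\ge\gamma n$. Remove the $|T|$ diagonal pairs and take $C_\varepsilon=\max\{2,4\Delta/\gamma\}$. ∎

The next lemma is a version of the usual rectangle cover of a circuit, balanced by cardinality.

**Lemma 5.** *For $\kappa\ge2$, the support of any $q\in\mathcal Q_s$ is a union of at most $s+1$ sets. Each either has size at most $\kappa^3$, or is a sumset $T_1+T_2$ with $|T_1|,|T_2|\ge\kappa$.*

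*Proof.* While the output has support of size at least $\kappa$, choose a lowest gate $v$ whose support has size at least $\kappa$. That support has size at most $\kappa^2$. Use (5) to split off the set $\operatorname{supp}\nu_1\times\operatorname{supp}v$. If it has more than $\kappa^3$ points, both factors have at least $\kappa$ points, and its image under $\Phi$ is a sumset of the required kind.

Now replace $v$ by zero and simplify. The zero propagates through product gates until it removes a sum gate or reaches the root. So there are at most $s$ steps, and the final support has fewer than $\kappa$ points. ∎

We now prove the theorem. Put $h=\log Z-m$. For each fixed $\varepsilon$, Markov's inequality shows that, except with probability $2^{-c_\varepsilon n}$,
$$V\text{ contains at most }2^{2h-c_\varepsilon n}\text{ pairs of }\mathcal P_\varepsilon.\tag{8}$$
We use (8) for two constant values of $\varepsilon$. Write $c_1=c_{1/2}$. It suffices to consider $q\in\mathcal Q_s$ supported on $S\cap V$, for which $L(q)=H(q)$.

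*Case 1: $h\le c_1n/2$.* Apply Lemma 1 with the constant $t=\lceil\log C_{1/2}\rceil$. A component that is uniform on a smaller flat has entropy less than $t$. The support of any other component is a disjoint union of $t$-dimensional flats.

A flat cannot show exactly three patterns on an edge. So all edges, of which there are at least $n/2$, are deficient for each of these flats. By Lemma 4, each flat contains at least $2^t$ pairs of $\mathcal P_{1/2}$. By (8), the support has size at most $2^{2h-c_1n}\le2^{h-c_1n/2}$. Now (1) gives
$$m+L(q)\le\max\{m,\ \log Z-c_1n/2\}+O(\log s).$$

*Case 2: $h>c_1n/2$.* Apply Lemma 5 with $\kappa=2^{\beta n}$, where $\beta=c_1/12$. Sets of the first kind have size at most $2^{h-c_1n/4}$.

Consider a set $T=T_1+T_2\subseteq S\cap V$ of the second kind. Let $Y_i$ be the set of vertices on which $T_i$ is not constant, so that $|Y_i|\ge\beta n$. An edge with an endpoint outside $Y_1\cup Y_2$ is deficient, because $T$ is constant at that endpoint.

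An edge meeting both $Y_1$ and $Y_2$ is also deficient. On such an edge, both $T_1$ and $T_2$ have nonzero differences. If a nonzero difference of $T_1$ were distinct from one of $T_2$, then $T$ would show all four patterns, including $11$. So all these differences coincide, and $T$ shows only two patterns.

It follows that every edge meeting $Y_1\cap Y_2$ is deficient, and so is every edge leaving $Y_1$. If $|Y_1\cap Y_2|\ge\beta n/2$, this gives at least $\beta n/4$ deficient edges. Otherwise $Y_1$ and its complement both have at least $\beta n/2$ vertices, and expansion gives at least $\eta\beta n/2$.

Take $\varepsilon=\min\{\beta/4,\eta\beta/2\}$. For large $n$ we have $|T|\ge C_\varepsilon$, so Lemma 4 and (8) give $|T|^2\le C_\varepsilon2^{2h-c_\varepsilon n}$. Summing over the sets of Lemma 5 yields $|\operatorname{supp}q|\le(s+1)2^{h-\Omega(n)}$. Therefore
$$m+L(q)\le\log Z-\Omega(n)+\log(s+1).$$
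The two cases together prove the theorem. ∎
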